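\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\xc}{xc}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{The size of linear programs for a Kantorovich ball\\
about a measure with finite support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a metric space with $N$ points, the Kantorovich ball about a measure with $n$ atoms is the projection of a polytope of couplings defined by $nN+1$ inequalities. We show that, for fixed $n\geq2$ and $N\to\infty$, and for distances with $N^{o(1)}$ bits of precision, the least number of inequalities in an exact linear programming representation of the ball lies, in the worst case, between $(\log_2n-3-o(1))N$ and $(2\log_2n+4+o(1))N$. The lower bound comes from explicit subsets of the Euclidean plane and small radii. The upper bound holds for every Monge-Wasserstein cost of such precision. Its proof requires $N$ to be extremely large in general, but only polynomially large in $n$ and the precision for Monge cost matrices and for Euclidean grids of fixed dimension.
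\end{abstract}

\section{Introduction}

Continuing the work of Wozabal \cite{Wozabal} on optimization under ambiguity, Owhadi and Scovel \cite{OS} prove two things about the Prokhorov, Monge-Wasserstein and Kantorovich balls about a measure with $n$ atoms. The first is that their extreme points have at most $n+2$ atoms. For maximizers of linear functionals over Wasserstein balls the sharp number is now known to be $n+1$, see Gao and Kleywegt \cite{GK} and Yue, Kuhn and Wiesemann \cite{YKW}. The second is a linear programming representation, which they develop with efficient computation in view: the ball is the set of second marginals of couplings that obey one cost constraint. When the underlying space has $N$ points, this program has $nN+1$ inequalities, so each point of the space costs $n$ of them.

Here we determine, up to a factor of about two, how far this second result can be improved when the central measure has a fixed number of atoms and the space is large. We construct subsets of the Euclidean plane for which every linear program representing a small Kantorovich ball, whatever its auxiliary variables, needs about $\log_2n$ inequalities per point. We then show that about $2\log_2n$ inequalities per point suffice for every cost with $N^{o(1)}$ bits of precision, a class which contains these examples. For the Prokhorov ball the corresponding number is one, see Remark \ref{rmk_prokhorov}.

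The least size of such a program is known as the extension complexity, and its study goes back to Yannakakis \cite{Yan}. The closest results we know of concern bipartite graphs, which correspond to costs taking two values. For graphs with $N$ vertices, Fiorini, Kaibel, Pashkovich and Theis \cite{FKPT} represent the edge polytope with $O(N^2/\log N)$ inequalities. Aprile, Faenza, Fiorini, Huynh and Macchia \cite{AFFHM} prove a lower bound of order $N\log N$ for the stable set polytopes of the incidence graphs of projective planes. There both sides of the graph grow, and for fixed $n$ a two-valued cost needs only $(1+o(1))N$ inequalities. On grids, small flow formulations are known for the $\ell_1$ distance, by Ling and Okada \cite{LO}, and for costs that are sums over coordinates, by Auricchio, Bassetti, Gualandi and Veneroni \cite{ABGV}. For the Euclidean distance on a square grid, the exact network of Bassetti, Gualandi and Veneroni \cite{BGV} still has order $N^2$ arcs. Our construction gives an exact program with $O(N^{7/4}\log^{3/2}N)$ inequalities in that case.

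The upper bound is obtained by allowing the coupling to be a signed measure and requiring only a few nonnegative combinations of its entries to be nonnegative. An Erd\H{o}s--Szekeres argument divides almost all of the space into pieces on which the cost is a Monge matrix. On such a piece, one inequality can serve many distant parts of the matrix. Using it in one part produces unwanted terms in the others, and we cancel the nonlinear part of these terms exactly. Sharing inequalities between well separated parts of a polytope is an idea of Shitov \cite{Shitov1} and of Kwan, Sauermann and Zhao \cite{KSZ}. The cancellation rests on writing a shift as a composition of shifts by powers of two, as in the shifting graphs studied by Pippenger and Valiant \cite{PV}. Networks enter linear programming in a related way in Goemans' \cite{Goemans} representation of the permutahedron.

For the lower bound we place the atoms at widely different scales, so that small entries of the slack matrix behave as zeros, in the spirit of Shitov's \cite{Shitov2} tropical bounds. What remains is a covering problem. We bound it by a weighting argument of the kind used for triangular matrices by Chistikov, Iv\'an, Lubiw and Shallit \cite{CILS}. The order $N\log n$ is also that of the lower bound of Yao and Yao \cite{YY} for merging networks.

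Our main result, Theorem \ref{thm_main}, follows from the example of Theorem \ref{thm_lower} and the general upper bound of Theorem \ref{thm_upper}. The latter rests on Theorem \ref{thm_monge} for Monge matrices, whose construction is described in Section \ref{sec_construction}. Section \ref{sec_grid} treats grids. General lemmas are collected in Section \ref{sec_appendix} and the remaining proofs in Section \ref{sec_proofs}.

\section{Main Results}

Let $X=\{x_1,\dots,x_N\}$ be a finite set with a cost $c:X\times X\to[0,\infty)$. For $n\geq2$, consider a probability measure $\mu_n=\sum_{i=0}^{n-1}\beta_i\delta_{y_i}$ with $y_i\in X$ and $\beta_i\geq0$. The \emph{cost matrix} $C$ has entries $c_{ij}:=c(y_i,x_j)$. Its rows are numbered $0,\dots,n-1$ and its columns $1,\dots,N$. Throughout,
\[ k:=\lceil\log_2n\rceil . \]
For $\epsilon>0$, the set of couplings of \cite[Thm.~2.3]{OS} and its projection are
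\begin{equation}\label{def_gamma}
\Gamma_{\mu_n,\epsilon}:=\Bigl\{\nu\in\R^{n\times N}:\ \nu\geq0,\ P_1\nu=\beta,\ \langle C,\nu\rangle\leq\epsilon\Bigr\},
\qquad B_\epsilon(\mu_n):=P_2(\Gamma_{\mu_n,\epsilon}),
\end{equation}
where $P_1\nu$ and $P_2\nu$ are the vectors of row and column sums, and $\langle C,\nu\rangle:=\sum c_{ij}\nu_{ij}$. If $d$ is a metric on $X$, then $c=d$ gives the Kantorovich ball and $c=\mathbf 1_{d>\epsilon}$ gives the Prokhorov ball, by the theorems of Kantorovich-Rubinstein and Strassen, see \cite{OS}.

A \emph{representation of size $r$} of a polytope $B$ is a set defined by $r$ linear inequalities and any number of linear equations, in finitely many real variables, together with an affine map of this set onto $B$. We write $\xc(B)$ for the least size of a representation. Thus \eqref{def_gamma} gives $\xc(B_\epsilon(\mu_n))\leq nN+1$. In \cite{OS} a subset of the ball containing its extreme points is called a superset. The only convex superset of a polytope is the polytope itself, so a lower bound on $\xc$ applies to every superset described by a single linear program.

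For a positive integer $L$, we say that a matrix has \emph{precision} $L$ if the nonzero numbers among
\[ |c_{ij}-c_{i'j}-c_{ij'}+c_{i'j'}| \]
all lie within a factor $2^L$ of each other. A metric space has precision $L$ if its distance matrix does. This property passes to submatrices and is unaffected by scaling. Integer matrices with entries in $[0,2^{L-1}]$ have precision $L$. By Lemma \ref{lem_precision}, a set of integer points of Euclidean diameter at most $\Delta\geq2$ has precision $O(\log\Delta)$.

\begin{thm}\label{thm_main}
Fix $n\geq2$ and positive integers $L_N$ with $L_N/\log N\to\infty$ and $L_N=N^{o(1)}$. Let $s_n(N)$ be the largest value of $\xc(B_\epsilon(\mu_n))$ over all Kantorovich balls about measures with at most $n$ atoms, in metric spaces with $N$ points and precision $L_N$. Then
\[ \log_2n-3\ \leq\ \liminf_{N\to\infty}\frac{s_n(N)}{N}\ \leq\ \limsup_{N\to\infty}\frac{s_n(N)}{N}\ \leq\ 2\log_2n+4 . \]
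\end{thm}

Both inequalities come from bounds that hold for finite $N$. The first is an example.

\begin{thm}\label{thm_lower}
Let $n\geq2$ and $N\geq n+3$. There is a set $X$ of $N$ points in the Euclidean plane, of precision $O(3^n\log N)$, containing distinct points $y_0,\dots,y_{n-1}$ with the following property. Whenever $0<\epsilon\leq\min_i\beta_i$, the Kantorovich ball about $\mu_n=\sum\beta_i\delta_{y_i}$ satisfies
\[ \xc\bigl(B_\epsilon(\mu_n)\bigr)\geq(N-n-1)(\log_2n-3). \]
\end{thm}

The second does not require the cost to be a metric.

\begin{thm}\label{thm_upper}
If the cost matrix has precision $L$, then for all weights $\beta_i$ and all $\epsilon>0$,
\[ \xc\bigl(B_\epsilon(\mu_n)\bigr)\leq(2k+2)N+n\,(625\,n^2k^2L)^{n!} . \]
\end{thm}

The large additive term arises only in the reduction to an ordered case. Recall that $C$ is a \emph{Monge matrix} if each of the functions
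\begin{equation}\label{def_p}
p_l(j):=c_{l-1,j}-c_{l,j},\qquad l=1,\dots,n-1,
\end{equation}
is nondecreasing in $j$. An example is $c_{ij}=\phi(b_j-a_i)$ with $\phi$ convex and $(a_i)$, $(b_j)$ increasing real sequences.

\begin{thm}\label{thm_monge}
If the cost matrix is a Monge matrix of precision $L$, then for all weights $\beta_i$ and all $\epsilon>0$,
\[ \xc\bigl(B_\epsilon(\mu_n)\bigr)\leq(2k+1)N+26\,nk\sqrt{NL}. \]
\end{thm}

\begin{rmk}
We do not know the optimal constant in front of $\log_2n$ in Theorem \ref{thm_main}, nor whether its upper bound holds without a restriction on the precision. Size counts inequalities only. The inequalities we construct can be dense, and we make no claim about the time needed to solve the resulting programs.
\end{rmk}

\section{Construction of small representations}\label{sec_construction}

\subsection{Signed couplings}

A \emph{slack matrix} of $C$ is a nonnegative matrix of the form
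\[ S(i,j)=t\,c_{ij}+f_i-g_j,\qquad t\geq0,\ f\in\R^n,\ g\in\R^N . \]
We say that a family of matrices \emph{generates} $S$ if $S$ is a linear combination of its members with nonnegative coefficients. Let $r(C)$ be the least size of a family of nonnegative matrices that generates every slack matrix of $C$. Clearly $r(C)\leq nN$, and $r(C)$ is unchanged by permutations of the rows and of the columns. A slack matrix restricts to a slack matrix of every submatrix. Hence, if the entries of $C$ are partitioned into submatrices $C_1,C_2,\dots$, then
\begin{equation}\label{subadditive}
r(C)\leq r(C_1)+r(C_2)+\cdots .
\end{equation}
The following is one direction of Yannakakis' factorization theorem \cite{Yan}, in the form we need.

\begin{lem}\label{lem_signed}
Suppose that the nonnegative matrices $R_1,\dots,R_r$ generate every slack matrix of $C$. Then replacing the condition $\nu\geq0$ in \eqref{def_gamma} by
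\[ \langle R_q,\nu\rangle\geq0,\qquad q=1,\dots,r, \]
does not change the image under $P_2$. In particular, $\xc(B_\epsilon(\mu_n))\leq r(C)+1$.
\end{lem}

\begin{rmk}\label{rmk_prokhorov}
In the Prokhorov case $C$ is an adjacency matrix, as in \cite[Sec.~3.3]{OS}, and its columns fall into at most $2^n$ classes of equal columns. Once we subtract from each column of a slack matrix its minimum, the columns in one class become equal. Therefore $r(C)\leq N+n2^n$. The ball has dimension $N-1$, so
\[ N-1\leq\xc\bigl(B_\epsilon(\mu_n)\bigr)\leq N+n2^n+1 . \]
\end{rmk}

\subsection{The slack matrices of a Monge matrix}

For $1\leq l\leq n-1$ and $\xi\in\R$, define the nonnegative matrix
\begin{equation}\label{def_M}
M^{l,\xi}(i,j):=\begin{cases}(p_l(j)-\xi)_+,& i<l,\\ (\xi-p_l(j))_+,& i\geq l,\end{cases}
\end{equation}
where $a_+:=\max(a,0)$. The next lemma reflects the staircase form of optimal plans for Monge costs, see Hoffman \cite{Hoffman}. It allows us to treat one index $l$ at a time.

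\begin{lem}\label{lem_staircase}
Every slack matrix of a Monge matrix is generated by the indicator matrices of the $n$ rows, the indicator matrices of the $N$ columns, and the matrices $M^{l,p_l(j)}$ with $1\leq l\leq n-1$ and $1\leq j\leq N$.
\end{lem}

\subsection{Sheared matrices}

For an integer $0\leq i<2^k$, let $i_h\in\{0,1\}$ be its binary digit of weight $2^h$, and let $[i]_h:=2^h\lfloor i/2^h\rfloor$. Fix a positive integer $W$. For $0\leq h<k$, $b\in\{0,1\}$ and $s\in\mathbb Z$, define the \emph{sheared matrix}
\begin{equation}\label{def_G}
G_{h,b,s}(i,j):=\begin{cases}1,& i_h=b\ \text{ and }\ j+W[i]_{h+1}=s,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
These matrices do not depend on the cost, and at most $2k(N+nW)$ of them are nonzero.

Let $E_j$ be the indicator matrix of column $j$, and let $E_j^{<l}$ and $E_j^{\geq l}$ be its parts in the rows $i<l$ and $i\geq l$. By \eqref{def_M}, these parts generate $M^{l,\xi}$, but there are too many of them. The sheared matrices reproduce them up to errors supported in
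\[ F_{l,j}:=\{(i,j'):\ i<l,\ j'\geq j+W\}\ \cup\ \{(i,j'):\ i\geq l,\ j'\leq j-W\}, \]
and they also reproduce the sum of the two errors.

\begin{lem}\label{lem_shear}
Fix $1\leq l\leq n-1$. For every column $j$ there are nonnegative matrices $U_j$ and $V_j$, supported in $F_{l,j}$, such that each of
\[ E_j^{<l}+U_j,\qquad E_j^{\geq l}+V_j,\qquad U_j+V_j \]
is generated by the sheared matrices. Moreover, all entries of $\sum_j(U_j+V_j)$ are at most $k$.
\end{lem}

The third of these matrices lets us make the total error an affine function of $\xi$. An affine family on an interval is generated by its two endpoints, and this leads to the following.

\begin{lem}\label{lem_interval}
Let $C$ be a Monge matrix and $1\leq l\leq n-1$. Let $u$ and $w$ be the least and greatest values of $p_l$ on a set $\Sigma$ of at most $W$ consecutive columns. Let $I\subset(u,w)$ be a closed interval of length $|I|$ whose distance from $\{u,w\}$ is at least $2k|I|$. Then there are two nonnegative matrices which, together with the sheared matrices, generate $M^{l,\xi}$ for every $\xi\in I$.
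\end{lem}

The precision enters only in counting how many such intervals are needed.

\section{Kantorovich balls on a Euclidean grid}\label{sec_grid}

When the space is a grid, the Monge submatrices can be found along its lines. The additive term of Theorem \ref{thm_upper} is then not needed, and a side length polynomial in $n$ suffices to bring the size down to $(2k+2)N$.

\begin{cor}\label{cor_grid}
Let $X=\{1,\dots,m\}^D$ with the Euclidean metric, where $m,D\geq2$, and let $N=m^D$. Every Kantorovich ball about a measure with at most $n$ atoms satisfies
\[ \xc\bigl(B_\epsilon(\mu_n)\bigr)\leq\Bigl(2k+1+O\bigl(n^2k\sqrt{(\log m)/m}\bigr)\Bigr)N . \]
Every Kantorovich ball about an arbitrary probability measure $\mu$ on $X$ satisfies
\[ \xc\bigl(B_\epsilon(\mu)\bigr)=O\bigl(N^{2-1/(2D)}\log^{3/2}N\bigr). \]
The implied constants depend only on $D$.
\end{cor}

The sets of Theorem \ref{thm_lower} are not grids, and we do not claim that these two bounds are optimal.

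\section{Appendix}\label{sec_appendix}

\subsection{Monge submatrices}

We adapt Seidenberg's \cite{Seidenberg} proof of the Erd\H{o}s--Szekeres theorem.

\begin{lem}\label{lem_ramsey}
A real matrix with $n$ rows and more than $(m-1)^{n!}$ columns has $m$ columns which form a Monge matrix after a permutation of the rows.
\end{lem}

\begin{proof}
Color each pair of columns $j<j'$ by a permutation $\sigma$ that lists the rows in nonincreasing order of $c_{ij'}-c_{ij}$. An increasing sequence of columns whose consecutive pairs all have color $\sigma$ forms a Monge matrix when the rows are listed according to $\sigma$. Let $\ell_\sigma(j)$ be the largest number of terms in such a sequence ending at $j$. If $j<j'$ has color $\sigma$, then $\ell_\sigma(j')>\ell_\sigma(j)$. Hence the vectors $(\ell_\sigma(j))_\sigma$ are distinct, and they cannot all lie in $\{1,\dots,m-1\}^{n!}$.
\end{proof}

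\subsection{The precision of Euclidean distances}

\begin{lem}\label{lem_precision}
A subset of $\mathbb Z^D$ of Euclidean diameter at most $\Delta\geq1$ has precision $\lceil16\log_2(4\Delta)\rceil$.
\end{lem}

\begin{proof}
Let $\zeta\neq0$ be a signed sum of four distances. Each distance is the square root of an integer, so $\zeta$ is an algebraic integer with at most $16$ conjugates, each of modulus at most $4\Delta$. Their product is a nonzero integer. Therefore $(4\Delta)^{-15}\leq|\zeta|\leq4\Delta$.
\end{proof}

\subsection{A covering bound}

Let $n,m\geq2$, and consider the triples $(l,i,j)$ with $1\leq l\leq i\leq n-1$ and $1\leq j\leq m-1$. We say that a set $K\subset\{1,\dots,n-1\}\times\{1,\dots,m\}$ \emph{serves} $(l,i,j)$ if
\begin{enumerate}
\item[(a)] $(i,j)\in K$,
\item[(b)] $K$ contains no $(i',j)$ with $i'<l$, and
\item[(c)] $K$ contains no $(i',j')$ with $i'\geq l$ and $j'>j$.
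\end{enumerate}

\begin{lem}\label{lem_cover}
If every triple is served by one of $r$ sets, then $r\geq(m-1)(\log_2n-5/2)$.
\end{lem}

\begin{proof}
Give $(l,i,j)$ the weight $1/(i-l+2)$. Since $\sum_{e=1}^n1/e\geq\ln n+1/2$, the total weight is
\begin{equation}\label{total}
(m-1)\sum_{e=2}^n\frac{n+1-e}{e}\ \geq\ (m-1)(n-1)\Bigl(\ln n-\frac32\Bigr).
\end{equation}
We show that the triples served by one set $K$ weigh at most $(n-1)\ln2$. This suffices, because $3/(2\ln2)<5/2$.

Consider a value of $j$ that occurs in a served triple. Among the served triples with this $j$, let $u_j$ be the least $l$ and $v_j$ the greatest $i$. Let $w_j$ be the least $i'$ with $(i',j)\in K$. By (a) and (b), each of these triples satisfies
\[ u_j\leq l\leq w_j\leq i\leq v_j . \]
With $a:=w_j-u_j+1$ and $b:=v_j-w_j+1$, their weight is therefore at most
\[ \sum_{\alpha=0}^{a-1}\ \sum_{\alpha'=0}^{b-1}\frac1{\alpha+\alpha'+2}. \]
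Each term is at most the integral of $1/(s+t)$ over $[\alpha,\alpha+1]\times[\alpha',\alpha'+1]$. For $\alpha=\alpha'=0$ the term is $1/2$ and the integral is $2\ln2$, which is larger by more than $\ln2$. Since
\[ \int_0^a\!\!\int_0^b\frac{dt\,ds}{s+t}=(a+b)\ln(a+b)-a\ln a-b\ln b\leq(a+b)\ln2, \]
the weight is at most $(a+b-1)\ln2=(v_j-u_j+1)\ln2$.

If $j<j'$ both occur, then $(v_{j'},j')\in K$, so (c) gives $v_{j'}<u_j$. The intervals $[u_j,v_j]$ are thus disjoint subintervals of $[1,n-1]$, and summing over $j$ completes the proof.
\end{proof}

\section{Proofs}\label{sec_proofs}

\subsection{Proof of Theorem \ref{thm_lower}}

\emph{The space.} Let $m:=N-n\geq3$ and
\[ \eta_l:=N^{-3^{l+1}},\qquad a_i:=\sum_{l=1}^i\eta_l . \]
Then $0=a_0<a_1<\dots<a_{n-1}<1$, and $\sum_{l>i}\eta_l\leq2\eta_i^3$ for $i\geq1$. Let $X$ consist of the points
\[ y_i:=(a_i,0),\quad 0\leq i\leq n-1,\qquad\qquad x_j:=(j/m,1),\quad 1\leq j\leq m . \]
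Multiplication by $mN^{3^n}$ makes all coordinates integers, so $X$ has precision $O(3^n\log N)$ by Lemma \ref{lem_precision}.

In this proof all matrices have the columns $1,\dots,m$ only. We have $c_{ij}=\phi(j/m-a_i)\geq1$ with $\phi(s):=\sqrt{1+s^2}$, and $1/3\leq\phi''\leq1$ on $[-1,1]$. For $j<j'$ the difference $p_l(j')-p_l(j)$ is the integral of $\phi''(b-a)$ over $a\in[a_{l-1},a_l]$ and $b\in[j/m,j'/m]$. Consequently
\begin{equation}\label{gaps}
\frac{\eta_l}{3N}\leq p_l(j')-p_l(j)\leq\eta_l,\qquad j<j' .
\end{equation}

\emph{A family of slack matrices.} For $1\leq l\leq n-1$ and $1\leq j\leq m-1$, define
\[ S^{l,j}:=\sum_{l'<l}M^{l',\,p_{l'}(j)}+\sum_{l'\geq l}M^{l',\,p_{l'}(j+1)} , \]
where $l'$ runs over $1,\dots,n-1$. By \eqref{def_M} and \eqref{gaps}, the term with index $l'$ has entries in $[0,\eta_{l'}]$. Hence $0\leq S^{l,j}\leq1$. Moreover,
\begin{align}
S^{l,j}(i,j)&=0 &&\text{for } i<l,\label{S_zero}\\
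S^{l,j}(i,j)&\geq\eta_l/(3N) &&\text{for } i\geq l,\label{S_large}\\
S^{l,j}(i,j')&\leq2\eta_i^3 &&\text{for } i\geq l,\ j'>j.\label{S_small}
\end{align}
Indeed, in \eqref{S_zero} every term vanishes. In \eqref{S_large} the term $l'=l$ equals $p_l(j+1)-p_l(j)$. In \eqref{S_small} all terms with $l'\leq i$ vanish. In the same way, $S^{l,j}$ vanishes at $(i,j+1)$ for $i\geq l$, at $(0,j')$ for $j'\leq j$, and at $(n-1,j')$ for $j'>j$. So it has a zero in every row and in every column.

By \eqref{def_M}, row $l'-1$ of $S^{l,j}$ minus row $l'$ equals $p_{l'}$ minus a constant. Therefore
\[ S^{l,j}(i,j')=c_{ij'}+f_i-g_{j'} \]
for some vectors $f$ and $g$. The function $\varphi(x):=\min_i\bigl(f_i+d(y_i,x)\bigr)$ on $X$ is $1$-Lipschitz. Since every column has a zero, $\varphi(x_{j'})=g_{j'}$. If $(i,j')$ is a zero in row $i$, then $f_i\geq\varphi(y_i)\geq g_{j'}-c_{ij'}=f_i$, so $\varphi(y_i)=f_i$.

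The affine function
\[ \Phi^{l,j}(\mu):=\epsilon-\int\varphi\,d(\mu-\mu_n) \]
is nonnegative on $B_\epsilon(\mu_n)$. Since $\epsilon/c_{ij'}\leq\beta_i$, the ball contains the measures
\[ \mu^{ij'}:=\mu_n+\frac{\epsilon}{c_{ij'}}(\delta_{x_{j'}}-\delta_{y_i}), \]
and
\begin{equation}\label{slack_value}
\Phi^{l,j}(\mu^{ij'})=\frac{\epsilon}{c_{ij'}}\,S^{l,j}(i,j').
\end{equation}

\emph{Factorization.} Take a representation of the ball of least size, with affine map $\pi$, and put $r:=\xc(B_\epsilon(\mu_n))+1$. We may assume $r\leq N^2$, since otherwise the assertion holds. Write its inequalities as $\psi_q\geq0$ for $q<r$, with $\psi_q$ affine, and put $\psi_r:=1$. By the affine form of Farkas' Lemma, each $\Phi^{l,j}\circ\pi$ agrees on the feasible set with a nonnegative combination of $\psi_1,\dots,\psi_r$. Choose feasible points $z^{ij'}$ with $\pi(z^{ij'})=\mu^{ij'}$. Then \eqref{slack_value} shows that the $r$ nonnegative matrices
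\[ R_q(i,j'):=c_{ij'}\,\psi_q(z^{ij'}) \]
generate every $S^{l,j}$. Discard those that are zero, and scale each of the others so that its largest entry is $1$.

\emph{Reduction to covering.} Put $\theta:=1/(3N^3)$ and
\[ K_q:=\{(i,j):\ i\geq1,\ R_q(i,j)\geq\theta\eta_i\}. \]
We claim that every triple $(l,i,j)$ is served by one of these sets. Write $S^{l,j}=\sum_q\lambda_qR_q$ with $\lambda_q\geq0$. By \eqref{S_large} and $r\leq N^2$, there is a $q$ with
\[ \lambda_qR_q(i,j)\geq\theta\eta_l . \]
The largest entry of $R_q$ is $1$ and $S^{l,j}\leq1$, so $\theta\eta_l\leq\lambda_q\leq1$. Hence $R_q(i,j)\geq\theta\eta_l\geq\theta\eta_i$, which is condition (a). Condition (b) follows from \eqref{S_zero}. For $i'\geq l$ and $j'>j$, \eqref{S_small} gives
\[ R_q(i',j')\leq\frac{2\eta_{i'}^3}{\theta\eta_l}\leq\frac{2\eta_{i'}^2}{\theta}<\theta\eta_{i'}, \]
because $\eta_{i'}\leq N^{-9}<\theta^2/2$. This is condition (c).

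Lemma \ref{lem_cover} now gives $r\geq(m-1)(\log_2n-5/2)$. Since $m-1\geq2$, it follows that
\[ \xc\bigl(B_\epsilon(\mu_n)\bigr)=r-1\geq(m-1)(\log_2n-3). \]

\subsection{Proof of Theorem \ref{thm_monge}}

By Lemma \ref{lem_signed}, it is enough to prove that every $n\times N$ Monge matrix of precision $L$, with $N\geq1$, satisfies
\begin{equation}\label{r_monge}
r(C)\leq(2k+1)N+25\,nk\sqrt{NL}.
\end{equation}
If $L>N$, this follows from $r(C)\leq nN$. Otherwise let $W:=\lceil\sqrt{NL}\rceil\leq2\sqrt{NL}$. Divide the columns into $\lceil N/W\rceil\leq2\sqrt{N/L}$ sets $\Sigma$ of at most $W$ consecutive columns.

Fix $l$ and $\Sigma$, and let $u$ and $w$ be as in Lemma \ref{lem_interval}. By the definition of precision, every value of $p_l$ on $\Sigma$ other than $u$ and $w$ is at distance at least $2^{-L}(w-u)$ from both. Starting at this distance from either end, and stopping at the midpoint, lay down consecutive closed intervals so that the distance from that end grows by the factor $1+1/(2k)$ across each. Since $(1+1/(2k))^{2k}\geq2$, this takes at most $4kL$ intervals in all, and each satisfies the hypothesis of Lemma \ref{lem_interval}.

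Take the two matrices supplied by that lemma for each interval, and also $M^{l,u}$ and $M^{l,w}$. These are at most $10kL$ nonnegative matrices. Together with the sheared matrices they generate $M^{l,p_l(j)}$ for every $j\in\Sigma$. Doing this for all $l$ and $\Sigma$, we obtain from Lemma \ref{lem_staircase}
\[ r(C)\leq n+N+2k(N+nW)+10kL\cdot n\cdot2\sqrt{N/L}\leq(2k+1)N+n+24\,nk\sqrt{NL}, \]
which implies \eqref{r_monge}.

\subsection{Proof of Theorem \ref{thm_upper}}

Let $m:=625\,n^2k^2L$. As long as more than $(m-1)^{n!}$ columns remain, use Lemma \ref{lem_ramsey} to remove $m$ columns which form a Monge matrix after a permutation of the rows. Each removed submatrix $C'$ has precision $L$, so \eqref{r_monge} gives
\[ r(C')\leq(2k+1)m+25\,nk\sqrt{mL}=(2k+2)m . \]
The remaining columns have at most $n(m-1)^{n!}$ entries. By \eqref{subadditive},
\[ r(C)\leq(2k+2)N+n(m-1)^{n!}, \]
and Lemma \ref{lem_signed} gives the assertion.

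\subsection{Proof of Theorem \ref{thm_main}}

Since $n$ is fixed and $L_N/\log N\to\infty$, the spaces of Theorem \ref{thm_lower} have precision $L_N$ for all large $N$. Taking $\beta_i=\epsilon=1/n$ gives the lower bound. Since $L_N=N^{o(1)}$, the additive term in Theorem \ref{thm_upper} is $o(N)$. The upper bound follows from $2k+2\leq2\log_2n+4$.

\subsection{Proof of Lemma \ref{lem_signed}}

The $R_q$ are nonnegative, so the new conditions are weaker than $\nu\geq0$. Conversely, let $\nu$ satisfy the new system and let $\mu:=P_2\nu$. Every slack matrix $S=(tc_{ij}+f_i-g_j)$ is generated by the $R_q$, so
\[ 0\leq\langle S,\nu\rangle\leq t\epsilon+\sum_i\beta_if_i-\sum_j\mu_jg_j . \]
By Farkas' Lemma, nonnegativity of the right-hand side for all such $(t,f,g)$ implies that the system
\[ \nu'\geq0,\qquad P_1\nu'=\beta,\qquad P_2\nu'=\mu,\qquad\langle C,\nu'\rangle\leq\epsilon \]
has a solution. That is, $\mu\in B_\epsilon(\mu_n)$.

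\subsection{Proof of Lemma \ref{lem_staircase}}

Let $S=(tc_{ij}+f_i-g_j)$ be a slack matrix. If $t=0$, then $S(i,j)=(f_i-\gamma)+(\gamma-g_j)$ with $\gamma:=\min_if_i$, so $S$ is generated by rows and columns. Otherwise we may take $t=1$. Subtract from each column its minimum, and then from each row its minimum. We may thus assume that $S$ has a zero in every row and in every column.

With $\xi_l:=f_l-f_{l-1}$ we have
\begin{equation}\label{difference}
S(l-1,j)-S(l,j)=p_l(j)-\xi_l .
\end{equation}
In particular, $S(i,j)-S(i',j)$ is nondecreasing in $j$ whenever $i\leq i'$. The zeros in rows $l$ and $l-1$ show that $p_l(1)\leq\xi_l\leq p_l(N)$.

Fix a column $j$ and a zero $(i^*,j)$. We claim that
\begin{equation}\label{signs}
p_l(j)\geq\xi_l\quad\text{for } l\leq i^*,\qquad\qquad p_l(j)\leq\xi_l\quad\text{for } l>i^* .
\end{equation}
Let $l\leq i^*$, and let $(l,j')$ be a zero. If $j'\leq j$, then $p_l(j)\geq p_l(j')\geq\xi_l$ by \eqref{difference}. If $j'>j$, then
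\[ S(l,j)=S(l,j)-S(i^*,j)\leq S(l,j')-S(i^*,j')\leq0 . \]
So $(l,j)$ is a zero, and again $p_l(j)\geq\xi_l$. Now let $l>i^*$, and let $(l-1,j')$ be a zero. If $j'\geq j$, then $p_l(j)\leq p_l(j')\leq\xi_l$. If $j'<j$, then
\[ S(l-1,j)=S(l-1,j)-S(i^*,j)\leq S(l-1,j')-S(i^*,j')\leq0 . \]
So $(l-1,j)$ is a zero, and again $p_l(j)\leq\xi_l$. This proves \eqref{signs}.

Summing \eqref{difference} between the rows $i$ and $i^*$ and using \eqref{signs}, we find
\[ S(i,j)=\sum_{l>i}(p_l(j)-\xi_l)_++\sum_{l\leq i}(\xi_l-p_l(j))_+ , \]
that is, $S=\sum_lM^{l,\xi_l}$. Finally, $\xi\mapsto M^{l,\xi}$ is affine between consecutive values of $p_l$. Hence $M^{l,\xi_l}$ is a convex combination of the matrices $M^{l,p_l(j)}$.

\subsection{Proof of Lemma \ref{lem_shear}}

Fix $j$, and let $v$ be the position of the lowest nonzero binary digit of $l$. For $v<h\leq k$, let $D_h$ be the indicator matrix of
\[ \{(i,j'):\ j'+W[i]_h=j+W[l]_h\}. \]
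Then $D_k=E_j$. The matrix $D_h$ meets column $j$ exactly in the rows with $[i]_h=[l]_h$. At any other nonzero entry, either $[i]_h<[l]_h$, so that $i<l$ and $j'\geq j+W$, or $[i]_h>[l]_h$, so that $i>l$ and $j'\leq j-W$. Hence
\begin{equation}\label{far}
\text{outside column $j$, the matrix $D_h$ is supported in $F_{l,j}$.}
\end{equation}

For $v\leq h<k$, let $A_{h,b}$ be the part of $D_{h+1}$ in the rows with $i_h=b$. For $v<h<k$, let $A'_h$ be the part of $D_h$ in the rows with $i_h\neq l_h$. These are sheared matrices, namely
\[ A_{h,b}=G_{h,\,b,\,j+W[l]_{h+1}},\qquad A'_h=G_{h,\,1-l_h,\,j+W[l]_{h+1}+W2^h(2l_h-1)} . \]
The matrices $D_{h+1}$ and $D_h$ agree in the rows with $i_h=l_h$, so $D_{h+1}-D_h=A_{h,1-l_h}-A'_h$. Summing over $v<h<k$ gives
\begin{equation}\label{telescope}
E_j+\sum_{v<h<k}A'_h\ =\ A_{v,0}+A_{v,1}+\sum_{v<h<k}A_{h,1-l_h}.
\end{equation}
For $b=0,1$, let $Q_b$ be the sum of the terms on the right whose second index is $b$.

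Each term $A_{h,0}$ of $Q_0$ has $l_h=1$, so it meets column $j$ only in rows $i<l$. Each term $A_{h,1}$ of $Q_1$ with $h>v$ has $l_h=0$, so it meets column $j$ only in rows $i>l$. The term $A_{v,1}$ meets column $j$ only in rows $i\geq l$, by the choice of $v$. The $A'_h$ vanish in column $j$, so \eqref{far} and \eqref{telescope} imply that
\[ Q_0=E_j^{<l}+U_j,\qquad Q_1=E_j^{\geq l}+V_j,\qquad U_j+V_j=\sum_{v<h<k}A'_h , \]
with $U_j$ and $V_j$ nonnegative and supported in $F_{l,j}$. For fixed $h$, the matrices $A'_h$ belonging to different $j$ have disjoint supports, which gives the last assertion.

\subsection{Proof of Lemma \ref{lem_interval}}

Write $p:=p_l$ and $J:=\{j:p(j)\in I\}$. Since $p$ is nondecreasing and $I\subset(u,w)$, we have $J\subset\Sigma$. For $\xi\in I$, define
\begin{align*}
Y(\xi):=\sum_{j\in J}\Bigl[&(p(j)-\xi)_+\,(E_j^{<l}+U_j)+(\xi-p(j))_+\,(E_j^{\geq l}+V_j)\\
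&+\bigl(|I|-(p(j)-\xi)_+\bigr)(U_j+V_j)\Bigr].
\end{align*}
All coefficients are nonnegative, so by Lemma \ref{lem_shear} the sheared matrices generate $Y(\xi)$. Let $M_J(\xi)$ be the part of $M^{l,\xi}$ in the columns of $J$, and let $M'(\xi):=M^{l,\xi}-M_J(\xi)$. Since $(\xi-p(j))_+-(p(j)-\xi)_+=\xi-p(j)$, we have $Y(\xi)=M_J(\xi)+Z(\xi)$, where
\[ Z(\xi):=\sum_{j\in J}\Bigl[\,|I|\,U_j+\bigl(|I|+\xi-p(j)\bigr)V_j\Bigr]. \]
Therefore
\begin{equation}\label{split}
M^{l,\xi}=Y(\xi)+\bigl(M'(\xi)-Z(\xi)\bigr).
\end{equation}
The matrix $Z(\xi)$ is affine in $\xi$. So is $M'(\xi)$ for $\xi\in I$, because $p(j)\notin I$ when $j\notin J$.

It remains to check that $M'(\xi)\geq Z(\xi)$. By Lemma \ref{lem_shear}, the entries of $Z(\xi)$ are at most $2k|I|$, and each nonzero entry $(i,j')$ lies in $F_{l,j}$ for some $j\in\Sigma$. If $i<l$, then $j'\geq j+W$ lies to the right of $\Sigma$, and
\[ M'(\xi)(i,j')=p(j')-\xi\geq w-\xi\geq2k|I| . \]
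If $i\geq l$, then $j'\leq j-W$ lies to the left of $\Sigma$, and
\[ M'(\xi)(i,j')=\xi-p(j')\geq\xi-u\geq2k|I| . \]
Thus $M'-Z$ is nonnegative and affine on $I$. By \eqref{split}, its values at the two endpoints of $I$ are the required matrices.

\subsection{Proof of Corollary \ref{cor_grid}}

By Lemma \ref{lem_precision}, the grid has precision $L=O(\log m)$. Partition it into $m^{D-1}$ lines parallel to the first axis.

Along one such line, with coordinate $t$, the distance from $y_i$ has the form $d_i(t)=\sqrt{(t-a_i)^2+h_i^2}$ with $h_i\geq0$. Each difference $d_i-d_{i'}$ is monotone on each side of a suitable point. Indeed, if $h_i,h_{i'}>0$, its derivative has the sign of the affine function $h_{i'}(t-a_i)-h_i(t-a_{i'})$. If $h_i=0$, the point $a_i$ is suitable because $d_{i'}$ is $1$-Lipschitz, and the case $h_{i'}=0$ is symmetric.

The line therefore splits into at most $n^2$ intervals, on each of which all these differences are monotone. On such an interval, list the atoms in nonincreasing order of the increment of $d_i$ across it. Each $p_l$ is then monotone with a nonnegative increment, so the cost matrix is a Monge matrix. If the intervals contain $m_1,m_2,\dots$ grid points, then $\sum_s\sqrt{m_s}\leq n\sqrt m$. Hence \eqref{subadditive} and \eqref{r_monge} give
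\[ r(C)\leq(2k+1)N+25\,n^2k\sqrt{mL}\;m^{D-1}, \]
and the first assertion follows from Lemma \ref{lem_signed}.

For the second, take all $N$ points as the $y_i$, allowing zero weights. Between two of the lines the cost is $\sqrt{(t-a)^2+h^2}$ for a fixed $h$. This is a convex function of $t-a$, so it gives an $m\times m$ Monge matrix. There are $m^{2D-2}$ ordered pairs of lines, so \eqref{subadditive} and \eqref{r_monge} yield
\[ r(C)=O\bigl(m^{2D-2}\cdot m^{3/2}\log^{3/2}m\bigr)=O\bigl(N^{2-1/(2D)}\log^{3/2}N\bigr), \]
and Lemma \ref{lem_signed} again applies.

\end{document}
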